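\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Smoothness versus Approximation on Graphs: Sharp Asymptotics for the Equivalence of $K$-Functionals and Moduli of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang, Li, Li, Feng and Zhou proved that the $K$-functional of a graph signal is equivalent to its modulus of smoothness of order $r$. Their constant in the estimate $K_r\le C\omega_r$ depends on the graph and exceeds $r^r$. We prove that, on every graph and for every $r\ge1$,
\[
K_r(f,t)^2\le\Big(\frac1{(2\sin1)^{2r}}+\frac1{(1-\cot1)\binom{2r}{r}}\Big)\,\omega_r(f,t)^2 .
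\]
Both terms are asymptotically exact as $r\to\infty$, although the second is exponentially smaller than the first. The resulting constant is within a factor $2$ of the best one for every $r$. For the quadratic $K$-functional of order one we find the best constant and the shortest step at which it is valid. This gives an optimal energy estimate for graph propagation with an initial residual connection.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Graph Convolutional Networks (GCNs) repeatedly average features along the edges of a graph. In deep networks this can erase the differences between nodes at an exponential rate \cite{OS}, an effect known as over-smoothing. To express the cost of over-smoothing as an approximation error, one has to relate the smoothness of a target signal to its distance from smooth signals.

Approximation theory offers two quantities for this purpose. Huang et al.\ \cite{HZHY} defined a modulus of smoothness $\omega_r$ on graphs and proved a Jackson inequality for it; see also the earlier work \cite{PP}. Yang, Li, Li, Feng and Zhou \cite{YLLFZ} introduced the matching $K$-functional $K_r$ and based their analysis of GCNs on the equivalence
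\begin{equation}\label{eq:old}
C^{-1}K_r(f,t)\le\omega_r(f,t)\le2^rK_r(f,t),
\end{equation}
which is their Theorem 1. The constant $C$ produced by their proof is at least $\frac4\pi(r+1)(r+3)^r+(\pi M/4)^r$, where $M^2$ is the largest ratio of consecutive nonzero Laplacian eigenvalues.

That $C$ can be chosen independently of the graph follows from the classical method of Steklov means; see Butzer and Berens \cite{BB} and Pesenson \cite{Pe}. The usual Steklov means give $C=3/2$ for $r=1$ and $C=3/4$ for $r=2$ (for the latter see \cite[Lemma 2]{Do}). Explicit constants in related inequalities of higher order were studied by K\"ohler \cite{Ko}, by Foucart, Kryakin and Shadrin \cite{FKS}, and by Vinogradov and Zhuk \cite{VZ}. The closest sharp results concern best approximation in $L_2$. Chernykh \cite{Ch} proved that $E_{n-1}(f)\le\binom{2r}r^{-1/2}\omega_r(f,2\pi/n)$ for periodic functions, with the best constant. Arestov and Chernykh \cite{AC} found the shortest admissible step for $r=1$, and Vasil'ev \cite{Va} and Kozko and Rozhdestvenskii \cite{KR} treated more general moduli. To our knowledge, neither the best constant $C$ in \eqref{eq:old} nor its asymptotic behavior has been determined, on graphs or in the classical $L_2$ setting.

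In this paper we determine that behavior to two terms. The contributions are as follows.
\begin{itemize}
\item Explicit Constant: Inequality \eqref{eq:old} holds on all graphs and for all $r$ with
\[
C^2=(2\sin1)^{-2r}+(1-\cot1)^{-1}\tbinom{2r}r^{-1}.
\]
There is a formula of the same kind for every shorter step $\kappa t$ in the modulus (Theorem~\ref{thm:main}).
\item Sharpness of Both Terms: The first term gives the asymptotics of the best constant on each individual graph. The second is the asymptotically exact correction for the class of all graphs, and already for unweighted cycles (Theorem~\ref{thm:sharp}).
\item Exact Result of Order One: The quadratic $K$-functional is bounded by $\frac12\omega_1(f,\kappa t)^2$ on all graphs if and only if $\kappa\tanh\kappa\ge1$. The factor $\frac12$ cannot be reduced (Theorem~\ref{thm:first}).
\end{itemize}

We use three known ideas. Bounding a modulus from below by a weighted mean of squared differences is Chernykh's method \cite{Ch}. The dual view of such weights is familiar from the work on optimal steps \cite{AC}. Quadrature formulae at zeros of Bessel functions \cite{BF} were applied to related extremal problems by Gorbachev \cite{Go}. The new ingredients are the weights, the pointwise inequalities they satisfy, and the nearly extremal signals.

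Section~\ref{sec:pre} fixes the notation and reduces the problem to one about measures. Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:gcn} gives the application to graph networks, Section~\ref{sec:num} compares the constants numerically, and Section~\ref{sec:end} concludes.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Graph Signals, Moduli of Smoothness and $K$-functionals}

Let $\bL\in\mathbb R^{N\times N}$ be symmetric and positive semi-definite. The main examples are the Laplacian $\mathbf D-\mathbf A$ of a weighted graph and its normalized versions. Let $\mathbf u_1,\dots,\mathbf u_N$ be real orthonormal eigenvectors with eigenvalues $\lambda_1,\dots,\lambda_N$, and write $\hat f(j)=\langle f,\mathbf u_j\rangle$ for a signal $f\in\mathbb C^N$. For an integer $r\ge1$ and $t>0$ we put, as in \cite{HZHY,YLLFZ},
\begin{align*}
\omega_r(f,t)&=\sup_{|s|\le t}\big\|(e^{is\sqrt{\bL}}-\bI)^rf\big\|_2,\\
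K_r(f,t)&=\min_{g\in\mathbb C^N}\Big\{\|f-g\|_2+(t/2)^r\|\bL^{r/2}g\|_2\Big\}.
\end{align*}
For $\kappa>0$, let $B_r(\kappa)$ be the least constant such that
\begin{equation}\label{eq:best}
K_r(f,t)\le B_r(\kappa)\,\omega_r(f,\kappa t)\qquad\text{for all }N,\ \bL,\ f,\ t.
\end{equation}
The case $\kappa=1$ is \eqref{eq:old}. The case $\kappa=1/2$ corresponds to the other customary normalization, with $t^r$ in place of $(t/2)^r$. Throughout,
\[
b_r=\binom{2r}r,\qquad\varphi_r(u)=\frac{(2\sin\pi u)^{2r}}{b_r}.
\]
The function $\varphi_r$ is even and $1$-periodic, has mean $1$, and increases on $[0,\frac12]$.

\subsection{Spectral Measures}

Fix $r$ and $\kappa$. To $f$ and $t$ we attach the measure $\mu=\sum_j|\hat f(j)|^2\delta_{x_j}$, where $x_j=\kappa t\sqrt{\lambda_j}/2$. By Parseval's identity,
\begin{equation}\label{eq:omega}
\omega_r(f,\kappa t)^2=\Omega(\mu):=\max_{0\le s\le1}\int(2\sin sx)^{2r}\,d\mu(x).
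\end{equation}
For $a,b\ge0$ we have $(a+b)^2=\inf_{0<\eta<1}\{a^2/\eta+b^2/(1-\eta)\}$. Applying this to $K_r$ and minimizing over each $\hat g(j)$ gives
\begin{equation}\label{eq:K}
K_r(f,t)^2=\inf_{0<\eta<1}\int k_\eta\,d\mu,\qquad
k_\eta(x)=\frac1{\eta+(1-\eta)(\kappa/x)^{2r}},
\end{equation}
with $k_\eta(0)=0$. Each $k_\eta$ is increasing, $k_\eta(\kappa)=1$, and $k_\eta\le1/\eta$. The next lemma allows us to test \eqref{eq:best} on arbitrary measures.

\begin{lemma}\label{lem:cycle}
Let $\mu$ be a finite positive measure with compact support in $[0,\infty)$. There are $t>0$ and real signals on unweighted cycles whose measures $\mu_n$ satisfy $\Omega(\mu_n)\to\Omega(\mu)$ and $\int k\,d\mu_n\ge\int k\,d\mu$ for every increasing function $k$. Consequently
\begin{equation}\label{eq:test}
\inf_{0<\eta<1}\int k_\eta\,d\mu\le B_r(\kappa)^2\,\Omega(\mu),
\end{equation}
and $B_r(\kappa)$ is unchanged if \eqref{eq:best} is required only for Laplacians of cycles.
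\end{lemma}

\begin{proof}
Choose $t$ so that $\mu$ is supported in $[0,\kappa t]$. The cycle with $2n$ vertices has the eigenvalues $4\sin^2(\pi j/2n)$, $0\le j\le n$. The corresponding points $\kappa t\sin(\pi j/2n)$ run from $0$ to $\kappa t$ with gaps $O(1/n)$. Let $\mu_n$ be the image of $\mu$ under rounding up to these points. It is the measure of a real combination of eigenvectors. Rounding up does not decrease $\int k\,d\mu$, and it changes the integral in \eqref{eq:omega} by $O(1/n)$, uniformly in $s$.
\end{proof}

One test measure will be used twice. For $T>1$, let $\sigma_T$ be the probability measure $dx/(x\log T)$ on $[1,T]$. The integrals $\int_a^b(\varphi_r(u)-1)\,du/u$ are bounded above uniformly in $0<a<b$, because the integrand is negative near $0$ and the improper integral converges at infinity. Hence, for fixed $r$,
\begin{equation}\label{eq:sigma}
\Omega(\sigma_T)\le b_r+O(1/\log T).
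\end{equation}

\section{Sharp estimates for the $K$-functional on the graph}\label{sec:main}

\subsection{An Explicit Constant for Every Order}

In this subsection and the next, $0<\kappa\le1$ and
\[
\theta=1-\kappa\cot\kappa\in(0,1).
\]
We shall average the integral in \eqref{eq:omega} against a point mass at $s=1$ plus a parabolic weight. The contribution of the latter is
\[
J(x)=\frac1{b_r}\int_0^1(2\sin sx)^{2r}\,6s(1-s)\,ds .
\]
Two lemmas prepare the proof of Theorem~\ref{thm:main}. Put $X=6\pi/11$.

\begin{lemma}\label{lem:J}
Let $r\ge1$.
\begin{itemize}
\item[(i)] If $0\le x\le\pi$, then $J(x)\ge\ell_r\sin^{2r}x$, where $\ell_r=\frac{6\cdot4^r}{(2r+2)(2r+3)b_r}$. In particular $\ell_1=\frac35$, $\ell_2=\frac8{21}$ and $\ell_3=\frac4{15}$.
\item[(ii)] If $x\ge X$, then $J(x)\ge\frac34$. If moreover $\sin^2x\le\frac34$, then $J(x)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\sin sx\ge s\sin x$, which holds by concavity.

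For (ii), define $\Psi$ by $\Psi''=1-\varphi_r$ and $\Psi(0)=\Psi'(0)=0$. Then $\Psi'$ is odd and $1$-periodic, so $\Psi$ is even and $1$-periodic. On $[0,\frac12]$ the function $\Psi'$ is concave and vanishes at both ends. Therefore, on this interval, $\Psi$ increases, $\Psi'(u)/u$ decreases, and
\[
\frac{\Psi(u)}{u^2}=\int_0^1\frac{\Psi'(us)}{us}\,s\,ds
\]
decreases from its limit $\frac12$ at $0$. For $0\le v\le\frac12$ we obtain
\begin{equation}\label{eq:Psi}
0\le\Psi(v)\le\frac{v^2}2,\qquad\int_0^v\Psi\ge\frac v3\Psi(v),\qquad\int_v^{1/2}\Psi\ge\Big(\frac12-v\Big)\Psi(v).
\end{equation}
Let $z=x/\pi\ge6/11$. Two integrations by parts give
\[
J(x)=1+\frac6{z^3}\Big(2\int_0^z\Psi-z\Psi(z)\Big).
\]
Write $z=n\pm v$ with an integer $n\ge1$ and $0\le v\le\frac12$. Then $\Psi(z)=\Psi(v)$ and
\[
\int_0^z\Psi=(2n\pm1)\int_0^v\Psi+2n\int_v^{1/2}\Psi .
\]
Thus \eqref{eq:Psi} yields
\[
J(x)\ge1+\frac{6\Psi(v)}{z^3}\,D,\qquad D=n\Big(1-\frac{8v}3\Big)\mp\frac v3 .
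\]
If $\sin^2x\le\frac34$, then $v\le\frac13$ and $D\ge1-3v\ge0$, so $J(x)\ge1$.

For any $v\le\frac12$ we have $D\ge-n/3\mp v/3=-z/3$. If $z\ge1$, this gives $J(x)\ge1-v^2/z^2\ge\frac34$. If $z<1$, then $z=1-v$ with $v\le\frac5{11}$, and $D=1-\frac{7v}3\ge-\frac2{33}$. In that case
\[
J(x)\ge1-\frac{2v^2}{11z^3}\ge1-\frac{50}{216}>\frac34 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:major}
For all $r\ge1$, $0<\kappa\le1$ and $x\ge0$,
\begin{equation}\label{eq:major}
k_\theta(x)\le\frac{\sin^{2r}x}{\sin^{2r}\kappa}+\frac{J(x)}\theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_r=\theta/\sin^{2r}\kappa$. We have to show that $\theta k_\theta(x)\le a_r\sin^{2r}x+J(x)$, which is trivial at $x=0$. The Taylor series of $\kappa\cot\kappa$ gives $\theta\ge\kappa^2/3$. The function $\kappa/\sin^2\kappa$ decreases on $(0,1]$, since $\tan\kappa<2\kappa$ there. Hence
\begin{equation}\label{eq:ar}
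a_1\ge\frac13,\qquad a_r\ge\frac1{3\sin^{2r}1}>\frac{1.412^r}3\quad(r\ge2).
\end{equation}

(i) Let $x\ge X$. Since $\theta k_\theta\le1$, Lemma~\ref{lem:J}(ii) settles the case $\sin^2x\le\frac34$. Otherwise $\sin^2x>\frac34>\sin^2\kappa$. Then $a_r\sin^{2r}x\ge a_1\sin^2x\ge\frac14$, while $J(x)\ge\frac34$.

(ii) Let $0<x\le X$. Define
\[
q(y)=y^{-2r}\Big(\frac{\tan y}y-1\Big)\quad(0<y<\pi/2),\qquad q_0=q(\kappa)=\frac{\theta\,\kappa^{-2r}}{1-\theta}.
\]
By Lemma~\ref{lem:J}(i), it suffices to prove that
\begin{equation}\label{eq:H}
(a_r+\ell_r)H(x)\ge1,\qquad H(x):=\frac{\sin^{2r}x}{\theta k_\theta(x)}=\sin^{2r}x\,\Big(1+\frac{x^{-2r}}{q_0}\Big).
\end{equation}
The function $H$ decreases on $[\pi/2,\pi)$, and on $(0,\pi/2)$ we have
\[
H'(x)=2r\sin^{2r}x\,\cot x\,\big(1-q(x)/q_0\big).
\]
By the Taylor series of the tangent, $q$ is a sum of even integer powers with positive coefficients. So $q$ is strictly convex, and it tends to infinity at $\pi/2$. We shall also use $\sin^2X\ge1-(\pi/22)^2>0.9796$ and $X^2<3$.

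Suppose that $r\ge2$. Then
\[
q'(\kappa)\le q'(1)=\sec^21-\tan1-2r(\tan1-1)<1.87-4\cdot0.55<0 .
\]
Therefore $H$ decreases on $(0,\kappa)$, increases on some interval $(\kappa,x_1)$, and decreases on $(x_1,\pi)$. It is enough to check \eqref{eq:H} at $\kappa$ and at $X$. At $\kappa$ we have $a_rH(\kappa)=1$. At $X$ we use $H(X)>0.9796^r$ and \eqref{eq:ar}. They show that $(a_r+\ell_r)H(X)$ is at least
\[
\begin{cases}
(0.664+0.380)\cdot0.959>1,&r=2,\\
(0.938+0.266)\cdot0.94>1,&r=3,\\
1.38^r/3>1,&r\ge4.
\end{cases}
\]

Suppose that $r=1$. Now $q$ is increasing, so $H$ increases on $(0,\kappa)$ and decreases on $(\kappa,\pi)$. Since $q_0\le\tan1-1<0.56$, we have $H(0+)=1/q_0>1.78$ and $H(X)>0.9796\,(1+1.78/3)>1.5$. As $a_1+\ell_1\ge\frac{14}{15}$, inequality \eqref{eq:H} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $0<\kappa\le1$, and put
\[
U_r(\kappa)=\bigg(\frac1{(2\sin\kappa)^{2r}}+\frac1{(1-\kappa\cot\kappa)\binom{2r}r}\bigg)^{1/2}.
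\]
For every symmetric positive semi-definite $\bL$, every $f\in\mathbb C^N$ and every $t>0$,
\[
K_r(f,t)\le U_r(\kappa)\,\omega_r(f,\kappa t).
\]
In particular, $U_r(1)^{-1}K_r(f,t)\le\omega_r(f,t)\le2^rK_r(f,t)$.
\end{theorem}

\begin{proof}
The weight $6s(1-s)$ has integral $1$, so $\int J\,d\mu\le\Omega(\mu)/b_r$. By \eqref{eq:K} and Lemma~\ref{lem:major},
\[
K_r(f,t)^2\le\int k_\theta\,d\mu\le\frac{\Omega(\mu)}{(2\sin\kappa)^{2r}}+\frac{\Omega(\mu)}{\theta b_r}.
\]
Now use \eqref{eq:omega}. The bound $\omega_r\le2^rK_r$ is the one in \eqref{eq:old}. It follows from $|e^{iy}-1|\le\min\{2,|y|\}$ and the triangle inequality.
\end{proof}

{\bf Remark 1:} The bound is achieved by the linear filter $g=\big(\bI+\frac\theta{1-\theta}(t/2)^{2r}\bL^r\big)^{-1}f$, which is the minimizer behind \eqref{eq:K} for $\eta=\theta$. The constant $2^r$ on the other side is attained by an eigenvector $\mathbf u_j$ with $t\sqrt{\lambda_j}=\pi$.

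\medskip
{\bf Remark 2:} For a signal $\bF=(f_1,\dots,f_m)$ with $m$ channels, the quantities $\mathcal K_r$ and $\mathcal W_r$ of \cite{YLLFZ} equal $\sum_jK_r(f_j,t)$ and $\sum_j\omega_r(f_j,t)$. Thus \cite[Theorem 2]{YLLFZ} improves to $U_r(1)^{-1}\mathcal K_r\le\mathcal W_r\le2^r\mathcal K_r$.

\subsection{Sharpness of Both Terms}

A nearly extremal signal will have two parts. One is a single frequency close to $\kappa$, which affects \eqref{eq:omega} only for $s$ near $1$. The other has frequencies near multiples of $\pi$, so it is almost invisible for $s$ near $1$. The difficulty is that $\varphi_r$ has peaks of height about $\sqrt{\pi r}$, and the second part must not concentrate on these peaks for any $s$. The following lemma provides such a distribution of frequencies.

\begin{lemma}\label{lem:flat}
Let $0<\delta<\frac12$ and $\varepsilon>0$. There is a continuous probability density $p$, with compact support in $\{z\ge1:\dist(z,\mathbb Z)\le\delta\}$, such that for all sufficiently large $r$,
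\[
\max_{0\le s\le1}\int\varphi_r(sz)\,p(z)\,dz\le1+\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the convex set of all continuous probability densities with such a support. For $p\in\mathcal P$ put
\[
R_p(s,u)=\frac1s\sum_{j\ge0}p\Big(\frac{j+u}s\Big),\qquad W_p(s)=R_p\big(s,\tfrac12\big),\qquad W_p(0)=0 .
\]
The function $W_p$ vanishes near $0$ and is continuous on $[0,1]$.

We first show that any $p$ with $\max W_p<1+\varepsilon$ has the required property. Let $p$ be supported in $[1,Z]$. For $s\le1/(4Z)$ we have $\varphi_r(sz)\le\varphi_r(\frac14)=2^r/b_r\le1$ on the support of $p$. For $1/(4Z)\le s\le1$,
\[
\int\varphi_r(sz)p(z)\,dz=\int_0^1\varphi_r(u)R_p(s,u)\,du\longrightarrow W_p(s)\qquad(r\to\infty)
\]
uniformly in $s$. Indeed, $R_p$ is uniformly continuous on $[1/(4Z),1]\times[0,1]$, and the probability measures $\varphi_r(u)\,du$ concentrate at $\frac12$.

Suppose now that $\max W_p\ge1+\varepsilon$ for all $p\in\mathcal P$. Then the convex set $\{W_p:p\in\mathcal P\}$ does not meet the open convex set $\{w\in C[0,1]:\max w<1+\varepsilon\}$. A separating functional is bounded above on the latter set, so it is positive. We obtain a probability measure $\nu$ on $[0,1]$ with
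\begin{equation}\label{eq:sep}
\int W_p\,d\nu\ge1+\varepsilon\qquad\text{for all }p\in\mathcal P .
\end{equation}

Choose a finite set $E$ of rationals in $(0,1]$ such that the remaining rationals in $(0,1]$ have $\nu$-measure less than $\varepsilon\delta$. The numbers $(j+\frac12)/s$ with $j\ge0$ and $s\in E$ fall into finitely many classes modulo $1$. Choose a continuous $1$-periodic function $\zeta$ of mean $1$, with $0\le\zeta\le1/\delta$, which vanishes on these classes and wherever $\dist(z,\mathbb Z)\ge\delta$. This is possible because $(-\delta,\delta)$ has length $2\delta$. Let $\chi$ be a continuous probability density supported in $[1,2]$, and for $T\ge1$ put $p_T(z)=T^{-1}\chi(z/T)\zeta(z)$. Then $\int p_T\to1$ as $T\to\infty$, and
\[
W_{p_T}(s)=\frac1{sT}\sum_{j\ge0}\chi\Big(\frac{j+1/2}{sT}\Big)\,\zeta\Big(\frac{j+1/2}s\Big).
\]
At most $4sT$ terms are nonzero, so these functions are uniformly bounded. For irrational $s$ they tend to $1$, by Weyl's equidistribution theorem and approximation of $\chi$ by step functions. They vanish on $E\cup\{0\}$. At every other rational their upper limit is at most $1/\delta$. Fatou's lemma gives $\limsup_T\int W_{p_T}\,d\nu<1+\varepsilon$. This contradicts \eqref{eq:sep} applied to $p_T/\int p_T$.
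\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\kappa\le1$. For every $r\ge1$,
\begin{equation}\label{eq:two}
\max\big\{(2\sin\kappa)^{-r},\,b_r^{-1/2}\big\}\le B_r(\kappa)\le U_r(\kappa).
\end{equation}
In particular, $\frac12U_r(1)<B_r(1)\le U_r(1)$. For fixed $\kappa$ and $r\to\infty$,
\begin{equation}\label{eq:asym}
B_r(\kappa)^2=\frac1{(2\sin\kappa)^{2r}}+\frac{1-o(1)}{(1-\kappa\cot\kappa)\binom{2r}r}.
\end{equation}
Equivalently,
\[
B_r(\kappa)=(2\sin\kappa)^{-r}\Big(1+\frac{1+o(1)}{2(1-\kappa\cot\kappa)}\sqrt{\pi r}\,\sin^{2r}\kappa\Big).
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}. Since $k_\eta\ge1$ on $[\kappa,\infty)$, the lower bounds in \eqref{eq:two} follow from \eqref{eq:test} with the unit mass at $\kappa$ and with $\sigma_T$, using \eqref{eq:sigma}. They give $U_r(1)^2\le\big(1+\frac1{1-\cot1}\big)B_r(1)^2<4B_r(1)^2$.

It remains to prove the lower bound in \eqref{eq:asym}. Put
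\[
e_r=\frac{(2\sin\kappa)^{2r}}{b_r}\sim\sqrt{\pi r}\,\sin^{2r}\kappa\longrightarrow0 .
\]
Fix $\varepsilon>0$ and take $p$ from Lemma~\ref{lem:flat} with $\delta=\kappa/(4\pi)$. Let $p$ be supported in $[1,Z]$, and let $\rho$ be the image of $p(z)\,dz$ under $z\mapsto\pi z$. Define
\[
\beta=\frac1{1+2\varepsilon},\qquad d=\frac{\beta e_r}{\theta^2},\qquad x_0=\kappa(1+d)^{-1/(2r)},
\]
and
\[
\mu=(2\sin x_0)^{-2r}\,\delta_{x_0}+\frac\beta{b_r}\,\rho .
\]

We first estimate the modulus. We have
\[
\int(2\sin sx)^{2r}d\mu=\Big(\frac{\sin sx_0}{\sin x_0}\Big)^{2r}+\beta\int\varphi_r(sz)p(z)\,dz .
\]
For $s\le1-\delta/Z$, the first term tends to $0$ uniformly, because $x_0\to\kappa$. The second is at most $\beta(1+\varepsilon)<1$ for large $r$. For $s\ge1-\delta/Z$, the first term is at most $1$. Moreover $\dist(sz,\mathbb Z)\le2\delta$ on the support of $p$, so the second term is at most $(2\sin\frac\kappa2)^{2r}/b_r=o(e_r)$. Hence
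\begin{equation}\label{eq:Om}
\Omega(\mu)\le1+o(e_r).
\end{equation}

Next we estimate the $K$-functional. The function $\log\sin x$ is concave in $\log x$ on $(0,\pi)$, with slope $\kappa\cot\kappa=1-\theta$ at $x=\kappa$. Therefore $(\sin\kappa/\sin x_0)^{2r}\ge(1+d)^{1-\theta}$. On the support of $\rho$ we have $x\ge\pi$. The inequality $1/y\ge(2\theta-y)/\theta^2$ for $y>0$ then gives
\[
k_\eta(x)\ge\frac1{\eta+\pi^{-2r}}\ge\frac{2\theta-\eta-\pi^{-2r}}{\theta^2}.
\]
Thus, uniformly in $\eta\in(0,1)$,
\begin{align*}
(2\sin\kappa)^{2r}\int k_\eta\,d\mu
&\ge\frac{(1+d)^{1-\theta}}{1+(1-\eta)d}+d\,(2\theta-\eta-\pi^{-2r})\\
&=1+(\eta-\theta)d+(2\theta-\eta)d+o(d)\\
&=1+\frac{\beta e_r}\theta+o(e_r).
\end{align*}
Together with \eqref{eq:test} and \eqref{eq:Om}, this yields
\[
(2\sin\kappa)^{2r}B_r(\kappa)^2\ge1+\beta e_r/\theta+o(e_r).
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:asym} follows.
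\end{proof}

{\bf Remark 3:} The unit mass at $\kappa$ occurs for every $\bL\ne0$: take $f=\mathbf u_j$ with $\lambda_j>0$, and $t=2/\sqrt{\lambda_j}$. So the best constant of each individual graph with at least one edge lies between $(2\sin\kappa)^{-r}$ and $U_r(\kappa)$. It is asymptotic to $(2\sin\kappa)^{-r}$, uniformly over all such graphs.

\medskip
{\bf Remark 4:} By the spectral theorem, \eqref{eq:omega} and \eqref{eq:K} hold for any nonnegative self-adjoint operator on a Hilbert space, and hence so does Theorem~\ref{thm:main}. For $-d^2/dx^2$ on the circle they give the classical modulus and $K$-functional of $L_2(\mathbb T)$. The points $x_j$ then form a progression with step $\kappa t/2$, so the rounding in Lemma~\ref{lem:cycle} applies as $t\to0$. Thus $B_r(\kappa)$ is also the best constant in $L_2(\mathbb T)$.

\subsection{The Exact Constant and Step of Order One}

For $r=1$ the extremal problem can be solved completely for the quadratic $K$-functional
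\[
Q(f,t)=\min_{g\in\mathbb C^N}\Big\{\|f-g\|_2^2+(t/2)^2\|\bL^{1/2}g\|_2^2\Big\}=\int\frac{x^2}{x^2+\kappa^2}\,d\mu(x).
\]
We need a quadrature formula of the type studied in \cite{BF}, and we include its proof. Let $\xi$ run over the nonzero real solutions of $\tan\xi=\xi$, and put
\[
\Lambda(F)=\frac32F''(0)+\frac95F(0)+\sum_\xi(1+\xi^{-2})F(\xi).
\]

\begin{lemma}\label{lem:quad}
If $F$ is entire and $F(z)=O(|z|^{-2}e^{2|\operatorname{Im}z|})$, then $\Lambda(F)=\frac1\pi\int_{\mathbb R}F$. If $G_c(z)=c^2/(z^2+c^2)$ with $c>0$, then
\[
\Lambda(G_c)=c\,\frac{c\tanh c-1}{c-\tanh c}.
\]
\end{lemma}

\begin{proof}
Let
\[
V(z)=\frac{\cos z+z\sin z}{\sin z-z\cos z}=\frac3{z^3}+\frac9{5z}+O(z).
\]
The denominator is a multiple of $z^{3/2}$ times the Bessel function of order $3/2$. All its zeros are therefore real, by Lommel's theorem \cite[\S15.25]{Wa}. The residue of $V$ at $\xi$ is $1+\xi^{-2}$. So $\Lambda(F)$ is the sum of the residues of $FV$ on the real axis.

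Let $\Gamma_n$ be the square with vertices $n\pi(\pm1\pm i)$. On $\Gamma_n$ we have $|\tan z|\le2$ and $|\cos z|\ge e^{|\operatorname{Im}z|}/4$. Also
\[
V(z)\pm i=\frac{e^{\pm iz}(1\mp iz)}{(\tan z-z)\cos z}.
\]
Hence $V=-i+O(e^{-2|\operatorname{Im}z|})$ on the upper half of $\Gamma_n$, and $V=i+O(e^{-2|\operatorname{Im}z|})$ on the lower half. By Cauchy's theorem,
\[
\oint_{\Gamma_n}FV=2i\int_{-n\pi}^{n\pi}F+O(1/n),
\]
which proves the first claim. Since $V$ is uniformly bounded on the squares, $\oint_{\Gamma_n}G_cV\to0$. So $\Lambda(G_c)$ is minus the sum of the residues of $G_cV$ at $\pm ic$. This equals $icV(ic)$, which is the stated value.
\end{proof}

\begin{theorem}\label{thm:first}
Let $\alpha=1.19967\ldots$ be the positive root of $\alpha\tanh\alpha=1$, and let $\kappa>0$. The inequality
\begin{equation}\label{eq:Q}
Q(f,t)\le\tfrac12\,\omega_1(f,\kappa t)^2
\end{equation}
holds for all $\bL$, $f$ and $t$ if and only if $\kappa\ge\alpha$. The factor $\frac12$ cannot be reduced for any $\kappa$. Both statements remain true if only Laplacians of cycles are allowed.
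\end{theorem}

\begin{proof}
By \eqref{eq:omega}, the right side of \eqref{eq:Q} equals $\max_{0\le u\le2}\int(1-\cos ux)\,d\mu(x)$.

For sufficiency we may assume $\kappa=\alpha$. The function
\[
w(u)=u-\frac{2\sinh\alpha u}{\sinh2\alpha}
\]
is concave on $[0,2]$ and vanishes at both ends, so it is nonnegative there. It satisfies $\alpha^2w-w''=\alpha^2u$. From $\coth\alpha=\alpha$ we get $w'(0)=2-\alpha^2$ and $w'(2)=-\alpha^2$. Let $\tilde w(x)=\int_0^2w(u)\cos ux\,du$. Two integrations by parts give
\begin{align*}
(x^2+\alpha^2)\tilde w(x)&=\alpha^2\int_0^2u\cos ux\,du-\alpha^2\cos2x-2+\alpha^2\\
&=2(\alpha^2-1)-2\alpha^2\Big(\frac{\sin x}x-\cos x\Big)^2 .
\end{align*}
The right side is largest at $x=0$, so $(x^2+\alpha^2)\tilde w(x)\le\alpha^2\tilde w(0)$. In other words,
\[
\frac{x^2}{x^2+\alpha^2}\le\int_0^2(1-\cos ux)\,\frac{w(u)}{\tilde w(0)}\,du .
\]
Since $w/\tilde w(0)$ is a probability density, integration against $\mu$ proves \eqref{eq:Q}.

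For necessity, suppose that \eqref{eq:Q} holds on all cycles for some $\kappa<\alpha$. By Lemma~\ref{lem:cycle},
\[
\max_{0\le u\le2}\int\big(G_\kappa(x)-\cos ux\big)\,d\mu(x)\ge0
\]
for every finite positive $\mu$ with compact support in $[0,\infty)$. These integrals, as functions of $u$, form a convex cone in $C[0,2]$. Separating it from the open cone of strictly negative functions gives a probability measure $\nu$ on $[0,2]$ with $\int\cos ux\,d\nu(u)\le G_\kappa(x)$ for all real $x$. Fix $c\in(\kappa,\alpha)$, and for $0<\varepsilon\le1-\kappa/c$ put
\[
\psi(z)=\int\cos(u\kappa z/c)\,d\nu(u),\qquad S_\varepsilon(z)=\Big(\frac{\sin\varepsilon z}{\varepsilon z}\Big)^2 .
\]
Lemma~\ref{lem:quad} applies to $\psi S_\varepsilon$. The Fourier transform of $S_\varepsilon$ is nonnegative, so $\Lambda(\psi S_\varepsilon)\ge0$. The function $(G_c-\psi)S_\varepsilon$ is nonnegative on $\mathbb R$ and vanishes at $0$. Its second derivative at $0$ is therefore nonnegative, and $\Lambda((G_c-\psi)S_\varepsilon)\ge0$. Adding the two inequalities and letting $\varepsilon\to0$, we get $\Lambda(G_c)\ge0$ by dominated convergence. This contradicts Lemma~\ref{lem:quad}, because $c\tanh c<1$.

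Finally, $\int x^2(x^2+\kappa^2)^{-1}d\sigma_T\to1$ as $T\to\infty$, while $\Omega(\sigma_T)\le2+o(1)$ by \eqref{eq:sigma}. By Lemma~\ref{lem:cycle}, the factor $\frac12$ cannot be reduced.
\end{proof}

For the two lowest orders we can now improve on $U_r(1)$, and also on the classical constants $3/2$ and $3/4$.

\begin{corollary}\label{cor:low}
We have $B_1(1)\le\sqrt{(1+\alpha^2)/2}<1.105$ and $B_2(1)\le\sqrt{91/192}<0.689$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $K_1(f,t)^2\le(1+\alpha^2)\,Q(f,t/\alpha)$. The first bound now follows from Theorem~\ref{thm:first}.

For $r=2$ and $\kappa=1$ we claim that $k_{1/2}(x)\le\frac94\sin^4x+2J(x)$. For $x\ge X$ this follows from $k_{1/2}\le2$ and Lemma~\ref{lem:J}(ii). On $(0,X]$ the function $\sin^{-2}x-x^{-2}$ increases, as its Taylor coefficients are positive, and it is less than $0.7$ at $X$. Hence
\[
\sin^{-4}x\le(x^{-2}+0.7)^2\le\tfrac32(1+x^{-4}),
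\]
that is, $k_{1/2}(x)\le3\sin^4x$. Since $\frac94+2\ell_2>3$, Lemma~\ref{lem:J}(i) proves the claim. Integrating it as in Theorem~\ref{thm:main} gives $B_2(1)^2\le\frac9{64}+\frac13=\frac{91}{192}$.
\end{proof}

\section{An optimal energy bound for propagation with initial residuals}\label{sec:gcn}

The lower bound for GCNs in \cite{YLLFZ} rests on the right inequality of \eqref{eq:old}. Estimates in the other direction give upper bounds. We illustrate this with the propagation step of APPNP \cite{GBG},
\begin{equation}\label{eq:appnp}
\bF^{(k+1)}=(1-\gamma)\bH\bF^{(k)}+\gamma\bF,\qquad\bF^{(0)}=\bF=(f_1,\dots,f_m).
\end{equation}
Here $0<\gamma<1$, and $\bH$ is a symmetric filter with spectrum in $[-1,1]$. The limit of \eqref{eq:appnp} is known to solve a quadratic denoising problem \cite{Ma}. Theorem~\ref{thm:first} controls the value of that problem.

\begin{corollary}
Let $\bL=\bI-\bH$, $\tau=\sqrt{(1-\gamma)/\gamma}$ and $\mathcal S=\sum_{j=1}^m\omega_1(f_j,2\alpha\tau)^2$. The iterates \eqref{eq:appnp} converge to a signal $\bG$ with
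\[
\frac{\mathcal S}{4(1+\alpha^2)}\le\|\bF-\bG\|_F^2+\tau^2\|\bL^{1/2}\bG\|_F^2\le\frac{\mathcal S}2 .
\]
If the upper bound is to hold for all graphs and all $\gamma$, then neither $\frac12$ nor $\alpha$ can be reduced. This is so even for the standard filter $\bH=(\mathbf D+\bI)^{-1/2}(\mathbf A+\bI)(\mathbf D+\bI)^{-1/2}$.
\end{corollary}

\begin{proof}
The iteration is a contraction with fixed point $\bG=(\bI+\tau^2\bL)^{-1}\bF$. Its columns $g_j$ are the minimizers defining $Q(f_j,2\tau)$. So the middle expression equals $\sum_jQ(f_j,2\tau)$, and Theorem~\ref{thm:first} gives the upper bound. The lower bound follows from
\[
\omega_1(f_j,2\alpha\tau)\le2\|f_j-g_j\|_2+2\alpha\tau\|\bL^{1/2}g_j\|_2
\]
and the Cauchy--Schwarz inequality. On a cycle, the standard filter gives $\bI-\bH=(\mathbf D-\mathbf A)/3$. Since $\tau$ ranges over $(0,\infty)$, optimality follows from Theorem~\ref{thm:first}.
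\end{proof}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the bounds for $\kappa=1$. The first row is the quantity $\frac4\pi(r+1)(r+3)^r$, which is smaller than the constant obtained in \cite{YLLFZ}. The second row comes from Corollary~\ref{cor:low} for $r\le2$ and from Theorem~\ref{thm:main} for $r\ge3$. The third row comes from \eqref{eq:two}.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$r$&1&2&3&4&10&20\\\hline
Constant of \cite{YLLFZ} exceeds&10&95&1100&$1.5\cdot10^4$&$1.9\cdot10^{12}$&$4.5\cdot10^{28}$\\\hline
$B_r(1)$ is at most&1.105&0.689&0.429&0.236&0.00673&$3.05\cdot10^{-5}$\\\hline
$B_r(1)$ is at least&0.707&0.408&0.223&0.124&0.00548&$3.01\cdot10^{-5}$\\\hline
\end{tabular}
\caption{Constants in the inequality $K_r(f,t)\le C\,\omega_r(f,t)$.}\label{tab}
\end{table}

\section{Conclusion and Discussion}\label{sec:end}

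On every graph, the ratio $\omega_r(f,t)/K_r(f,t)$ has supremum $2^r$ and infimum $(1-o(1))(2\sin1)^r$. The graph affects the infimum only through an exponentially small relative correction, whose worst case is given by Theorem~\ref{thm:sharp}. Two questions remain.
\begin{enumerate}
\item Fixed Order: We have not found the exact value of $B_r(\kappa)$ for a fixed $r$. The exact solution in Theorem~\ref{thm:first} concerns the quadratic functional of order one.
\item Rate of the Remainder: Lemma~\ref{lem:flat} is proved by separation, so it gives no rate for the $o(1)$ in \eqref{eq:asym}. A quantitative construction of the density $p$ would supply one.
\end{enumerate}

\end{document}
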